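# Self Bounding by Rerunning: What the Paths Not Taken Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Microchoice bounds of Langford and Blum follow one path through a learning algorithm's query tree, while Freund's bound explores the tree. We ask how close to the true error any bound can come if it follows $T$ paths. For $d$ statistical queries on $m$ examples, we show that the answer is $T^{-\Theta(1)}\sqrt{d/m}$, for $T$ up to a power of $d$. The Microchoice bound is thus nearly optimal among bounds that stay on the path, and it can be beaten by a polynomial factor in polynomial time by leaving the path. With a bounded number of query batches, the exact rate is $\sqrt{d/(Tm)}$. The upper bounds hold for every distribution and use no holdout set. They need polynomially many examples and a perturbation of the answers far below the sampling error.

## 1 Introduction

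A self bounding algorithm uses its training sample twice: to choose a hypothesis, and to bound that hypothesis's true error. Freund [Fre98] obtains such a bound by exploring every run the algorithm might plausibly have made, which can take exponential time. Langford and Blum [LB03] look only at the run that took place. They observe that this overcounts when branches of the tree coincide, and that extra computation can recover some of the loss.

Is overcounting all that is lost? Or do the other branches hold information about the true error that no analysis of the actual run can supply?

We measure a bound by its *slack*, the amount by which it may exceed the true error, and its cost by the number $T$ of paths it follows. The Microchoice bound has $T=1$ and slack about $\sqrt{d/m}$. We prove the following.

| Algorithms | Paths | Slack | Theorem |
|---|---|---|---|
| some algorithm with three batches | $T\le cd$ | $\Omega(\sqrt{d/(Tm)})$ | 2.1 |
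| all with $O(1)$ batches | $T\le cd^{1/4}$ | $O(\sqrt{d/(Tm)})$ | 3.3 |
| all | $T\le d^{2/5}$ | $O(T^{-1/40}\sqrt{d/m})$ | 4.3 |
| all | $d^{O(\log d)}$ | $O(d^{3/8}(\ln d)^{1/4}/\sqrt m)$ | 4.4 |

The idea is to estimate the overfitting and subtract it. If we rerun the algorithm on perturbed answers, our knowledge of the perturbation acts as a small test set for the rerun. From the reruns we learn to predict the overfitting of the actual run. This is hardest for a fully adaptive algorithm, where perturbing one answer may replace every later query. The third line of the table handles that case and is our main result.

Section 2 gives the model and the lower bound. Section 3 constructs reruns and applies them to batch queries. Section 4 treats fully adaptive algorithms, and Section 5 discusses earlier work and the sources of our tools.

## 2 Self Bounds and Their Slack

The sample $z^m$ consists of $m$ independent examples from an unknown distribution $P$ on a finite set of any size. An algorithm $A$ asks $d$ Boolean predicates $\chi_1,\dots,\chi_d$, each determined by the earlier answers, and outputs a hypothesis $h$. We take $\chi_d$ to be the predicate "$h$ errs", so its mean is the true error $E_P(h)$. If $A$ is randomized, we fix its coins.

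Throughout, the confidence parameter $\delta\in(0,1/3]$ is fixed, constants may depend on it, $d$ is sufficiently large, and $m\ge d^{1000}$. We have not optimized this exponent. Put $t=m^{1/100}\ge d^{10}$. We scale answers by $\sqrt m$, so that sampling errors have order one. The answer at level $j$ is
$$y_j=\sqrt m\,\hat P_{\chi_j}+\xi_j/t,$$
where $\hat P_\chi$ is the sample mean and the $\xi_j$ are independent standard normals. We call the last term the *jitter*.

A *path* is the sequence of predicates that $A$ asks when fed some sequence of answers. A *$T$-path self bound* knows $A$ and sees the actual run. It then follows up to $T-1$ further paths, chosen adaptively. It may evaluate every predicate on these paths on every example, and has no other access to the sample. It outputs a number $B$, and has *slack* $\Delta$ if for every $P$,
$$\Pr\big[E_P(h)\le B\le E_P(h)+\Delta\big]\ge1-\delta .$$
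Both bounds of [LB03] follow one path. With choice sets of size at most $b\ge2$, the two-sided Microchoice bound gives slack $O(\sqrt{d\ln b/m})$.

Our upper bounds can also be used when $A$ receives exact answers. Make one jittered run on the side. If it returns the same hypothesis, use our bound, and otherwise use any valid bound. The slack guarantee loses only the probability that jitter changes the hypothesis. This is at most $d^{-4}$ if, for instance, $A$ rounds each scaled answer to an independently shifted random grid of spacing $d^{-5}$.

### 2.1 A Motivating Lower Bound

The following algorithm overfits by a large amount of unknown sign. The sign can be found only on other paths, and most other paths are of no help.

**Theorem 2.1** *(Few Paths Theorem) There is a constant $c>0$ such that for $1\le T\le cd$, some algorithm with at most $d$ queries, asked in three batches, forces every $T$-path self bound to have slack at least $c\sqrt{d/(Tm)}$. This holds for jittered answers, exact answers, and answers rounded as above.*

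**Proof.** Let $K=10T$, $n=\lfloor d/(4K)\rfloor$ and $\alpha=\sqrt{n/m}/100$. We draw $P$ at random.

Choose $\theta_1,\dots,\theta_K\in\{\pm1\}^n$ uniformly. Every label is $+1$. An instance contains $K$ independent pairs $(i_k,a_k)$, where $i_k$ is uniform in $[n]$ and $a_k\in\{\pm1\}$ has mean $\alpha\theta_{k,i_k}$. The hypothesis $h_{k,\beta}$ predicts $\beta_{i_k}a_k$, so its error is $\frac12-\frac{\alpha}{2n}\langle\beta,\theta_k\rangle$.

Let $X_{ki}$ be the sum of $a_k$ over the examples with $i_k=i$. Given the pairs in the sample, the $\theta_{ki}$ are independent with means $\tau_{ki}=\tanh(X_{ki}\operatorname{artanh}\alpha)$. Since $\mathbf EX_{ki}^2\le m/n+(m\alpha/n)^2$, we have $\mathbf E\tau_{ki}^2\le2\cdot10^{-4}$.

Each instance also carries a table, which is the same for all instances. The table has an entry for every $K\times n$ array $\tilde\tau$ of multiples of $1/n$ in $[-1,1]$. Given $\theta$, the entries are drawn independently. To draw one, choose a uniform $k\in[K]$ and a uniform sign $M$. Then choose independent $\beta_i\in\{\pm1\}$ with means $M(\theta_{ki}-\tilde\tau_{ki})/2$. The entry stores $(k,\beta)$ but not $M$.

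The algorithm first uses $2Kn$ queries to compute an array $\tilde\tau$ within $1/n$ of $\tau$ in every coordinate. It then reads the entry $(k^*,\beta)$ at $\tilde\tau$, and outputs $h_{k^*,\beta}$. Scaled answers accurate to within $2d^{-5}$ suffice for both steps, so jitter spoils them only with probability $o(1)$.

Each further path reads one table entry. A new entry has index $k^*$ with probability $1/K$. So we change the experiment with probability at most $1/10$ if we blank out the vector $\beta$ in all other entries of index $k^*$.

Now condition on the pairs, the noise in the answers, $k^*$, and the rest of the blanked table. The sign $M$ of the actual entry is still uniform. Given $M$, the pairs $(\theta_{k^*i},\beta_i)$ are independent over $i$. Dropping $k^*$ from the subscripts,
$$\mathbf E\beta_i=M(\tau_i-\tilde\tau_i)/2,\qquad \mathbf E\beta_i\theta_i=M(1-\tau_i\tilde\tau_i)/2 .$$
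By the first identity, the law of $\beta$ has $\chi^2$ divergence $O(1/n)$ from uniform for either value of $M$. Hence, in the original experiment, the self bound can guess $M$ with probability at most $0.6+O(n^{-1/2})+o(1)$.

On the other hand, $\sum_i\tau_i^2\le n/4$ with probability at least $0.999$. In that case the second identity and Hoeffding's inequality give $M\langle\beta,\theta\rangle\ge n/4$, except with probability $e^{-\Omega(n)}$. The true error is then at most $\frac12-\frac\alpha8$ if $M=1$, and at least $\frac12+\frac\alpha8$ if $M=-1$. Slack below $\alpha/4$ would therefore reveal $M$ with probability at least $0.66$. For small $c$ the number $n$ is large, and this is a contradiction. ∎

This algorithm has Microchoice complexity $O(d\ln d)$. So the worst-case guarantee of the Microchoice bound is optimal among one-path bounds, up to a factor $\sqrt{\ln d}$.

## 3 Reruns

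### 3.1 Runs

Let $a=\lceil t^{75}\rceil$ and $a'=\lceil t^{60}\rceil$. Let $U$ be the last $a$ examples. Let $S$ be the first $N$ examples, where $N$ is a uniform integer in $[m-2a,m-a]$. A *run* is a triple $\omega=(U,S,y)$.

The answers $y$ determine $\chi=(\chi_1,\dots,\chi_d)$. Write $x(S)$ and $\mu$ for $\sqrt m$ times the mean of $\chi$ under $S$ and under $P$. Let $\mathbb P$ be the law of a run whose answers are generated from $S$ alone, by $y_j=x_j(S)+\xi_j/t$.

Let $\Sigma$ and $\hat\Sigma$ be the covariance matrices of $\chi$ under $P$ and $U$. Take the Cholesky factorization $\hat\Sigma+I/t^2=LL^\top$. Row $j$ of $L$ depends only on $U$ and $y_{<j}$. Let $u$ be the last row, and put $Z=L^{-1}(y-\mu)$. Then $|u|\le1$ and
$$\sqrt m\,E_P(h)=y_d-\langle u,Z\rangle. \tag{1}$$
We can compute $u$ but not $Z$. For fixed $P$, the coordinate $Z_j$ depends only on $U$ and $y_{\le j}$.

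Our task is to estimate $\langle u,Z\rangle$. If an estimate $\hat G$ has mean squared error at most $V$, then by Chebyshev's inequality
$$B=\big(y_d-\hat G+\sqrt{2V/\delta}\big)/\sqrt m \tag{2}$$
lies between $E_P(h)$ and $E_P(h)+O(\sqrt{V/m})$, except with probability $\delta/2$. We reserve the other $\delta/2$ for approximations.

### 3.2 Shifting a Run

Given $s\in\mathbb R^d$ with $|s|\le\sqrt d$, we make a new run $\omega^s=(U,S',y')$ in two steps.

1. Recover $\xi=t(y-x(S))$. Run $A$ again, answering its $j$-th query with $y'_j=x_j(S)+\xi_j/t+(Ls)_j$. From here on $\chi$, $x$ and $L$ refer to the new path.
2. Put $c=L^{-\top}s$ and $\phi=\langle c,\chi\rangle$, so that $|c|\le t\sqrt d$ and $|\phi|\le dt$. Keep each $z\in S$ independently with probability $1+(\phi(z)-dt)/\sqrt m$. Let $S'$ be the first $N-a'$ survivors. If too few survive, return $\omega$.

This follows one path, and it changes no answer before the first nonzero coordinate of $s$. The second step makes the sample agree with the shifted answers.

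**Lemma 3.1** *(Shift Lemma) The law of the actual run is within $d^{-50}$ of $\mathbb P$ in $L^1$. If $\omega\sim\mathbb P$, the law of $\omega^s$ is within $d^{-50}$ in $L^1$ of the measure $e^{\langle s,Z\rangle-|s|^2/2}\,\mathbb P$.*

**Proof.** We compare densities at a fixed answer vector $y$, which fixes the predicates. Call an event *rare* if its probability is $O(e^{-t^3})$. Let $\psi\le t^d$ be the density of $N(0,I/t^2)$. Treating $|v|\le t$ and $|v|>t$ separately gives
$$|\psi(v+v')-\psi(v)|\le t^{-6}\psi(v)+e^{-t^3}\qquad\text{for }|v'|\le t^{-10}. \tag{3}$$

Fix $N$ and a test function $F(U,S',y)\in[0,1]$. Too few survivors is a rare event for every $y$, since the expected number of rejections is at most $2dt^{51}\ll a'$. Up to this event, the mean of $F(\omega^s)$ is the integral over $y$ of
$$p(y)=\mathbf E\big[F\,\psi(y-x(S)-Ls)\big].$$
We have $Ls=\hat\Sigma c+c/t^2$, $\ |s|^2=c^\top\hat\Sigma c+|c|^2/t^2$ and $\langle s,Z\rangle=\langle c,y-\mu\rangle$. Completing the square, the integral of $F$ against the tilted measure with sample size $N-a'$ is the integral of
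$$q(y)=\mathbf E_{U,\ S'\sim P^{N-a'}}\big[F\,W\,\psi(y-x(S')-c/t^2)\big],\qquad W=e^{\langle c,x(S')-\mu\rangle-c^\top\hat\Sigma c/2}.$$
By Hoeffding's inequality, $\|\hat\Sigma-\Sigma\|\le t^{-35}$ off a rare event. We pass from $q$ to $p$ in two steps. A bar denotes centering under $P$.

*The law of the survivors.* Given $U$, the survivors are independent with a law $Q$ satisfying $dQ/dP=1+\kappa\bar\phi/\sqrt m$, where $\kappa=1+O(dt^{-49})$. Let $W'$ be the likelihood ratio of $Q^{N-a'}$ to $P^{N-a'}$. Then
$$\ln W'=\frac{\kappa}{\sqrt m}\sum_{S'}\bar\phi-\frac{\kappa^2}{2m}\sum_{S'}\bar\phi^2+O(d^3t^{-47}).$$
Off a rare event, $|x(S')-\mu|\le t^2\sqrt d$ and the average of $\bar\phi^2$ is within $d^2t^{-46}$ of $c^\top\Sigma c$. Since $(N-a')/m=1-O(t^{-25})$, this gives $|\ln W'-\ln W|\le t^{-10}$.

Both $W$ and $W'$ have second moment $e^{O(d^2t^2)}$. By Cauchy–Schwarz, the rare event has weight at most $e^{-t^3/3}$ under either. So, up to these errors, we may drop $W$ from $q$ and draw $S'$ from $Q^{N-a'}$.

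*The mean of the survivors.* The sum of $\bar\chi$ over the rejected examples has expectation $-N\Sigma c/\sqrt m$, and each coordinate has variance at most $a'$. The unused survivors are at most $a'$ independent draws from $Q$, under which each coordinate of $\bar\chi$ has mean $O(dt^{-49})$. By Bernstein's inequality, off a rare event,
$$\sum_{S'}\bar\chi=\sum_S\bar\chi+N\Sigma c/\sqrt m+O(t^{32}\sqrt d).$$
It follows that $|x(S')-x(S)-\hat\Sigma c|\le t^{-10}$ off a rare event. So (3) lets us replace $x(S')+c/t^2$ by $x(S)+Ls$.

Together, the two steps give $|p(y)-q(y)|\le O(t^{-6})p(y)+e^{-t^3/4}$. We integrate this over the ball $|y|\le m$, whose volume is $e^{O(d\ln t)}$. Outside the ball, both functions are at most $t^de^{-t^2|y|^2/9}$. The two measures therefore differ by $O(t^{-6})$.

This argument holds for every $N$ within $a'$ of the allowed range, so each tilted measure has mass at most 2. Averaging over $N$, the change of sample size costs a further $O(a'/a)$. The total is below $t^{-5}\le d^{-50}$.

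For the actual run, Hoeffding's inequality gives $|x(z^m)-x(S)|=O(t^2\sqrt{da/m})\le t^{-10}$ off a rare event. Apply (3) and integrate in the same way. ∎

Taking total masses in the lemma gives
$$\mathbf E\,e^{\langle s,Z\rangle}=(1\pm d^{-50})\,e^{|s|^2/2}\qquad\text{for }|s|\le\sqrt d. \tag{4}$$
So each $Z_j$ has bounded moments of every fixed order, and $\Pr[|Z_j|>10\sqrt{\ln d}]\le4d^{-50}$. For a set $J$ of at most $n\le d$ levels, a $\frac12$-net of $5^n$ directions gives $\Pr[|Z_J|>6\sqrt n]\le2e^{-n/2}$.

### 3.3 Ideal Reruns

Fix a step size $\gamma\le1/2$, and put $w_j=\tanh(\gamma Z_j)$. Since $|\tanh x-x|\le|x|^3/3$,
$$\mathbf E|Z-w/\gamma|^2=O(\gamma^4d). \tag{5}$$
To *rerun* an interval $J$ of levels, draw uniform signs $\varepsilon\in\{\pm1\}^J$ and shift by $s=\gamma\varepsilon$, extended by zero. The result is a pair $(\omega',\varepsilon)$. The *prefix* of a run consists of $U$ and the answers before $J$.

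**Lemma 3.2** *(Ideal Rerun Lemma) Suppose $\nu=\gamma^2\sqrt{|J|}$ lies in $[d^{-2},1]$ and $\omega\sim\mathbb P$. Except with probability $\nu$, a rerun of $J$ agrees with an ideal rerun, which has the following properties.*

1. *The run $\omega'$ has the same prefix as $\omega$.*
2. *The run $\omega'$ has law $\mathbb P$.*
3. *Given $\omega'$, the signs $\varepsilon_j$ are independent with means $w_j(\omega')$.*

**Proof.** By Lemma 3.1, the law of $(\omega',\varepsilon)$ is within $d^{-50}$ of
$$\rho\,\prod_{j\in J}\frac{1+\varepsilon_jw_j}{2}\;\mathbb P,\qquad\text{where }\rho=\mathbf E_s\,e^{\langle s,Z\rangle-|s|^2/2}.$$
By (4), $\mathbf E\rho=1\pm d^{-50}$. Applying (4) to the sum of two independent shifts gives $\mathbf E\rho^2\le(1+d^{-50})\cosh(\gamma^2)^{|J|}\le(1+d^{-50})e^{\nu^2/2}$. Hence $\mathbf E|\rho-1|\le\nu$.

So the total variation distance to the law described by properties 2 and 3 is at most $\nu$. The two laws give the prefix the same distribution, and we couple them maximally given the prefix. ∎

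Ideal reruns depend on $P$ and are used only in the analysis. Suppose a procedure makes at most $T$ reruns, on a schedule chosen independently of the data. In its ideal execution every run has law $\mathbb P$. By the union bound, the real execution agrees with the ideal one except with probability $T\nu+d^{-50}$, where $\nu$ is the largest value used.

### 3.4 Batch Queries

Say that $A$ has $R$ *batches* if the levels split into $R$ fixed intervals, and the predicates in each interval are determined by the answers before it. Here one rerun supports one step of Kaczmarz's method [Kac37].

**Theorem 3.3** *(Batch Rerun Theorem) Fix $R$. For $T\le\frac12\sqrt\delta\,d^{1/4}$, every algorithm with $R$ batches has a $T$-path self bound with slack $O(\sqrt{d/(Tm)})$.*

**Proof.** Let $K=\lceil T/R\rceil$ and $\gamma^2=K/d$. Then $T\nu\le\delta/4$, so we analyze ideal reruns. Fix a batch $J$ and restrict all vectors to it. Primes denote values at a rerun $\omega'$ of $J$. The batch has the same predicates in both runs, so $Z-Z'=L_{JJ}^{-1}(y-y')$ is computable.

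Define estimates of $Z$ by $b^0=0$ and
$$b^{k+1}(\omega)=b^k(\omega')+u'\big\langle u',\ \varepsilon/\gamma-b^k(\omega')\big\rangle+(Z-Z').$$
Put $e^k=Z-b^k$, $\ g=\langle u',e^k(\omega')\rangle$ and $\zeta=\langle u',\varepsilon/\gamma-Z'\rangle$. Then $e^{k+1}(\omega)=e^k(\omega')-(g+\zeta)u'$. Since $|u'|\le1$,
$$|e^{k+1}(\omega)|^2\le|e^k(\omega')|^2-g^2+\zeta^2 .$$
By property 3 and (5), $\mathbf E\zeta^2=O(d/K)$. Take expectations and use property 2 to telescope from $\mathbf E|e^0|^2=O(d)$. For $k$ uniform in $\{0,\dots,K-1\}$, this gives $\mathbf E\langle u,e^k\rangle^2=O(d/K)$. Add the estimates $\langle u,b^k\rangle$ over the batches and apply (2). ∎

By Theorem 2.1, this rate is optimal for every fixed $R\ge3$.

## 4 Fully Adaptive Algorithms

The preceding proof needs a rerun to ask the same predicates again. For a fully adaptive algorithm, only the prefix survives a rerun.

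We therefore cut the path into blocks, and predict the overfitting in each block from the coordinates of $u$ in earlier blocks. One block alone cannot overfit much, so it is enough to keep the prediction errors from pointing the same way. Exact least squares predictions, conditioned on the prefix, would have orthogonal errors. We cannot compute these, because we cannot resample the later blocks from scratch. We can only follow a chain of reruns, and this chain need not be reversible. Our remedy is to move along it in jumps of heavy-tailed length, which restores enough symmetry.

### 4.1 Preliminaries and Definitions

Let $2\le r\le d^{1/25}$. Cut the levels into $r$ consecutive nonempty blocks of size at most $n=\lceil d/r\rceil$, and let $\gamma=n^{-1/2}$. Until Section 4.4, subscripts refer to blocks, and vectors on some of the blocks are extended by zero. We work with ideal reruns. A *field* is a square-integrable vector-valued function of the run, and $(F,F')=\mathbf E\langle F,F'\rangle$.

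Let $G_i=\langle u_i,w_i\rangle$. A rerun of block $i$ yields $\hat G_i=\langle u_i(\omega'),\varepsilon\rangle$, whose mean given $\omega'$ is $G_i(\omega')$. Put $v_i^2=\mathbf E\hat G_i^2+1/r$.

We have $\mathbf E\hat G_i^2\le\mathbf E[|u_i|^2(1+|w_i|^2)]$. Also $|w_i|^2\le n$ always, and $|w_i|\le6$ except with probability $2e^{-n/2}$. Hence
$$\mathbf E|w_i|^2=O(1),\qquad \sum_iv_i^2=O(1). \tag{6}$$

Let $(R_jF)(\omega)=\mathbf E[F(\omega')\mid\omega]$, where $\omega'$ is a rerun of block $j$. By property 2, $R_j$ is a contraction. Write
$$(1-z)^{2/5}=1-\sum_{l\ge1}p_lz^l .$$
The $p_l$ are positive and sum to 1, and $p_1=2/5$. With $\lambda=1-r^{-5}$, define
$$D_j=(I-\lambda R_j)^{2/5}=\sum_{l\ge1}p_l\,(I-\lambda^lR_j^l).$$

**Lemma 4.1** *The operator $D_j$ has the following properties.*

- *(a) If $F$ depends only on the prefix before block $j$, then $D_jF=r^{-2}F$.*
- *(b) For real $F$, a rerun of block $j$ satisfies $\mathbf E|F(\omega)-F(\omega')|^2\le6(D_jF,F)$.*
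- *(c) For complex $F$, the number $(D_jF,F)$ lies in the closed sector $|\arg z|\le\pi/5$.*

**Proof.** For (a), $R_jF=F$ and $(1-\lambda)^{2/5}=r^{-2}$.

For (b), the left side equals $2((I-R_j)F,F)$. Every term in the series for $(D_jF,F)$ is nonnegative, and the first is at least $\frac25\lambda((I-R_j)F,F)$.

For (c), we use Sz.-Nagy's theorem [SN53]: for a contraction $R$ on a Hilbert space, there is a unitary $V$ on a larger space with $(R^lF,F)=(V^lF,F)$ for all $F$ in the original space and all $l\ge0$. By the spectral theorem, $(D_jF,F)$ is then the integral of $(1-\lambda z)^{2/5}$ against a positive measure on the unit circle. The integrand lies in the sector, which is a convex cone. ∎

### 4.2 The Predictions and Their Errors

Let $f_i(\omega)=\mathbf E[u_{<i}(\omega')\hat G_i\mid\omega]$, for a rerun of block $i$. We predict $G_i$ by $\langle u,b^i\rangle$, where the field $b^i$ is supported on the blocks before $i$ and solves
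$$u_{<i}\langle u,b^i\rangle+\sum_{j\ge i}D_jb^i=f_i. \tag{7}$$
This is a regression equation with a penalty on coefficients that change under reruns. In particular $b^1=0$. Section 4.3 constructs the solution.

**Lemma 4.2** $\ \mathbf E\big(\langle u,w\rangle-\sum_i\langle u,b^i\rangle\big)^2=O(\sqrt r)$.

Predicting zero would give only $O(r)$.

**Proof.** Let $F$ be a field supported on the blocks before $i$. Properties 2 and 3, Cauchy–Schwarz and Lemma 4.1(b) give
$$\big|\mathbf E\,G_i\langle u,F\rangle-(f_i,F)\big|=\big|\mathbf E\,\hat G_i\langle u(\omega'),F(\omega')-F(\omega)\rangle\big|\le v_i\sqrt{6(D_iF,F)}. \tag{8}$$
Put $e^i=w_i-b^i$, and define a real $r\times r$ matrix $\Gamma$ by
$$v_iv_k\,\Gamma_{ik}=\mathbf E\langle u,e^i\rangle\langle u,e^k\rangle+\sum_{j\ge\max(i,k)}(D_je^i_{<j},\,e^k_{<j}).$$
For $x\in\mathbb C^r$, let $F_j=\sum_{i\le j}x_ie^i_{<j}/v_i$. Then
$$\sum_{i,k}x_i\bar x_k\Gamma_{ik}=\mathbf E\Big|\sum_i\frac{x_i}{v_i}\langle u,e^i\rangle\Big|^2+\sum_j(D_jF_j,F_j). \tag{9}$$
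Taking $x=v$ shows that the quantity in the lemma is at most $|v|^2\|\Gamma\|_{\mathrm F}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By (6), it remains to prove $\|\Gamma\|_{\mathrm F}=O(\sqrt r)$.

*The diagonal.* Define a seminorm by
$$\|F\|_i^2=\mathbf E\langle u,F\rangle^2+\sum_{j\ge i}(D_jF_{<j},F_{<j}).$$
By (7) and (8), $\|b^i\|_i^2=(f_i,b^i)\le(1+\sqrt6)\,v_i\|b^i\|_i$. By Lemma 4.1(a) and (6), $\|w_i\|_i^2\le v_i^2+r^{-1}\mathbf E|w_i|^2=O(v_i^2)$. Thus $\Gamma_{ii}=\|e^i\|_i^2/v_i^2=O(1)$.

*Below the diagonal.* Let $k<i$. Then $e^k$ is supported on the blocks before $i$, so its coordinates are disjoint from those of $w_i$. By (7),
$$v_iv_k\Gamma_{ik}=\mathbf E\,G_i\langle u,e^k\rangle-(f_i,e^k).$$
Now (8) gives
$$\sum_{i>k}\Gamma_{ik}^2\le\frac6{v_k^2}\sum_{i>k}(D_ie^k,e^k)\le6\,\Gamma_{kk}.$$
So the lower triangular part $\Gamma^-$, including the diagonal, has $\|\Gamma^-\|_{\mathrm F}=O(\sqrt r)$.

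*Above the diagonal.* Write $\Gamma=X+Y$ with $X$ symmetric and $Y$ antisymmetric, and let $\Theta=\tan(\pi/5)$. By (9) and Lemma 4.1(c), both Hermitian matrices $\Theta X\pm\mathrm iY$ are positive semidefinite. Their product has nonnegative trace, which says that $\|Y\|_{\mathrm F}\le\Theta\|X\|_{\mathrm F}$. Therefore
$$\frac{1-\Theta^2}{1+\Theta^2}\,\|\Gamma\|_{\mathrm F}^2\le\|X\|_{\mathrm F}^2-\|Y\|_{\mathrm F}^2=\sum_{i,k}\Gamma_{ik}\Gamma_{ki}\le2\|\Gamma^-\|_{\mathrm F}\|\Gamma\|_{\mathrm F}.$$
The constant on the left is $\cos(2\pi/5)>0.3$, so $\|\Gamma\|_{\mathrm F}=O(\sqrt r)$. ∎

The last step is where the fractional power matters. The operator $I-R_j$ would guarantee only a half plane in place of the sector, and the constant on the left would be useless.

### 4.3 Computing the Predictions

Fix $i$. Let $q=r-i+1$, and define
$$H=\big(I+u_{<i}u_{<i}^\top/q\big)^{-1},\qquad K=\frac1q\sum_{j\ge i}\sum_{l\ge1}p_l\lambda^lR_j^l .$$
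Then $\|H\|\le1$ pointwise and $\|K\|\le1-r^{-2}$. Equation (7) reads $b^i=H(f_i/q+Kb^i)$, so it has the solution
$$b^i=\frac1q\sum_{k\ge0}(HK)^kHf_i .$$

We sample this series by a walk from $\omega_0=\omega$. At $\omega_k$, make one rerun of block $i$ to obtain an unbiased sample $\hat f_k$ of $f_i(\omega_k)$. Then pick $j\ge i$ uniformly, and pick $l$ with probability $p_l$. With probability $\lambda^l$, make $l$ successive reruns of block $j$, starting from $\omega_k$, and call the result $\omega_{k+1}$. Otherwise stop. Given $\omega$, the vector
$$\hat b^i=\frac1q\sum_kH(\omega_0)\cdots H(\omega_k)\,\hat f_k$$
has mean $b^i(\omega)$.

The walk stops with probability $r^{-2}$ at each step, and its schedule is independent of the data. Given the schedule, each $\hat f_k$ has second moment at most $v_i^2$. Hence $\mathbf E|\hat b^i|^2\le2r^4v_i^2$. We average $r^4$ independent walks for each $i$. The sampling errors are independent and centered given $\omega$, so they add at most $2\sum_iv_i^2=O(1)$ to the bound of Lemma 4.2.

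The expected number of reruns in a step is $1+\sum_l l\,p_l\lambda^l\le1+\frac25r^3\le r^3$. So a walk costs at most $r^5$ reruns in expectation, and all the walks together cost at most $r^{10}$.

**Theorem 4.3** *(Adaptive Rerun Theorem) For $1\le T\le d^{2/5}$, every algorithm with $d$ queries has a $T$-path self bound with slack*
$$O\big(T^{-1/40}\sqrt{d/m}\big).$$
*The bound uses the algorithm and its predicates as black boxes, and otherwise takes time polynomial in $m$.*

**Proof.** Let $r=\lfloor(\delta T/8)^{1/10}\rfloor$. If $r<2$, then $T=O(1)$, and we use (2) with $\hat G=0$ and $V=\mathbf E|Z|^2=O(d)$.

Otherwise draw the whole schedule in advance. Output $B=1$ if it has $T$ or more reruns, which happens with probability at most $\delta/8$. If it has fewer, the real and ideal executions differ with probability at most $T\sqrt{r/d}+d^{-50}=O(d^{-0.08})$.

In the ideal execution, divide the sum of the predictions by $\gamma$. By Lemma 4.2 and (5), this estimates $\langle u,Z\rangle$ with mean squared error $O(n\sqrt r+d/n^2)=O(d/\sqrt r)$. Apply (2). ∎

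In particular, $d^{2/5}$ paths give slack $O(d^{0.49}/\sqrt m)$.

### 4.4 Allowing More Paths

With quasi-polynomially many paths we can afford to nest the predictions inside one another.

**Theorem 4.4** *(Nested Rerun Theorem) Every algorithm with $d$ queries has a self bound with $d^{O(\log d)}$ paths and slack $O(d^{3/8}(\ln d)^{1/4}/\sqrt m)$.*

**Proof.** Let $\gamma=1/d$, $\ell=10\sqrt{\ln d}$ and $\eta=\gamma^2\ell d^{3/4}$. Let "clip" truncate each coordinate to $[-\gamma\ell,\gamma\ell]$. The vector $w$ lies in this box except with probability $4d^{-49}$. That event contributes $O(d^{-40})$ to each expectation below, which the error terms absorb.

For each interval $I$ in a balanced binary subdivision of the levels, we define an estimate $F_I$ of $\langle u_I,w_I\rangle$. Its error is $E_I=\langle u_I,w_I\rangle-F_I$. For a single level, $F_I=0$. Otherwise, let subscripts 1 and 2 denote the earlier and later halves of $I$. Put $b^0=0$. Given a rerun $(\omega',\varepsilon)$ of the later half, put
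$$b^{k+1}(\omega)=\operatorname{clip}\big(b^k+\eta\,g\,u_1\big),\qquad g=F_1-\langle u_1,b^k\rangle+\langle u_2,\varepsilon\rangle-F_2,$$
with everything on the right evaluated at $\omega'$. Finally let $F_I=\langle u_1,b^k\rangle+F_2$, with $k$ uniform in $\{0,\dots,d^2-1\}$. All calls use fresh randomness, and the total number of paths is $d^{O(\log d)}$.

Let $\Phi_k=\mathbf E|w_1-b^k|^2$ and $\tilde E=\langle u_1,w_1-b^k\rangle$. Replace only the outermost rerun in $b^{k+1}$ by an ideal one. Squared distances in the box are $O(\gamma^2\ell^2|I|)$, so this changes $\Phi_{k+1}$ by $O(\gamma^4\ell^2|I|^{3/2})$. The rerun preserves $w_1$, and averaging $g$ over the signs gives $\tilde E-E_1+E_2$. Hence
$$\Phi_{k+1}\le\Phi_k-2\eta\,\mathbf E\,\tilde E(\tilde E-E_1+E_2)+\eta^2\,\mathbf E|u_1|^2g^2+O(\gamma^4\ell^2|I|^{3/2}).$$
Every $F_I$ is an inner product of $u_I$ with a point of the box. Thus $\mathbf E|u_1|^2g^2=O\big(\mathbf E|u_1|^2(|u_2|^2+\ell^2/d)\big)$.

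Since $E_I=\tilde E+E_2$, we have
$$E_I^2=E_1^2+E_2^2+2\tilde E(\tilde E-E_1+E_2)-(\tilde E-E_1)^2.$$
Averaging over $k$ and telescoping gives
$$\mathbf EE_I^2\le\mathbf EE_1^2+\mathbf EE_2^2+O\Big(\eta\,\mathbf E|u_1|^2(|u_2|^2+\ell^2/d)+\gamma^4\ell^2|I|^{3/2}/\eta\Big).$$
Over the whole subdivision, $\sum|u_1|^2|u_2|^2\le1$, $\ \sum|u_1|^2=O(\log d)$ and $\sum|I|^{3/2}=O(d^{3/2})$. The single levels contribute $O(\gamma^2\ell^2)$. So the mean squared error at the root is $O(\gamma^2\ell d^{3/4})$. Divide the estimate by $\gamma$, and apply (5) and (2). ∎

## 5 Comparison with Earlier Work

Freund [Fre98] visits other branches in order to count them, and choice set conglomeration [LB03] does so on a smaller scale. Both bound the size of the gap between empirical and true error. So do description length and information bounds [DFH+15, RZ16], and locally simultaneous inference [ZF24]. Since $d$ queries can produce a gap of order $\sqrt{d/m}$, their worst-case guarantees are no smaller than that. Perry et al. [PXMW24] show in examples that correcting the center of an interval can beat widening it. We know of no earlier guarantee below $\sqrt{d/m}$ for arbitrary adaptive algorithms with nearly exact answers.

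Mechanisms for adaptive data analysis reach error about $d^{1/4}/\sqrt m$ in the Gaussian model [RZ16, WLF16], and privacy gives related distribution-free guarantees [BNS+16]. These mechanisms add noise larger than the sampling error, and so change what the algorithm learns. Guess and Check [RRS+20] withholds examples. Here the algorithm uses every example, and the jitter is a vanishing fraction of a standard error.

Several of our tools are borrowed.

- Using a known perturbation as a test set is the idea of data fission [LDWR23] and the coupled bootstrap [OLT24]. Those methods assess the perturbed run, whereas we need the actual one.
- That extra variance well below $1/\sqrt d$ goes unnoticed in $d$ dimensions underlies sample amplification [AGSV20].
- Testing along a chain of runs resembles progressive validation [BKL99].
- Lemma 4.1(c) is a case of Kato's theory of fractional powers [Kat61].
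- The trace argument in Lemma 4.2 adapts a classical identity for Volterra operators [GK70].
- The walk in Section 4.3 is the von Neumann–Ulam method [FL50].

## 6 Conclusion

The paths an algorithm did not take carry information about the error of the hypothesis it did produce. One path cannot improve much on the Microchoice guarantee. With $T\le d^{2/5}$ paths, the best worst-case slack lies between the orders $T^{-1/2}\sqrt{d/m}$ and $T^{-1/40}\sqrt{d/m}$. For a bounded number of batches and $T\le cd^{1/4}$, the first of these is exact.

We have not determined the exponent for fully adaptive algorithms. Is it also $1/2$? Can the jitter be removed for algorithms that depend on exact ties? Our requirement on $m$ is far from practical, and it would be useful to know whether reruns still help when $m$ is close to $d$.
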